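\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\calI{\mathcal{I}}
\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}
\def\bfc{\boldsymbol{c}}
\def\bfk{\boldsymbol{k}}
\def\bfl{\boldsymbol{\ell}}
\def\bfm{\boldsymbol{m}}
\def\bfs{\boldsymbol{s}}
\def\bfv{\boldsymbol{v}}
\def\bfx{\boldsymbol{x}}
\def\bfy{\boldsymbol{y}}
\def\bfz{\boldsymbol{z}}
\def\bfnu{\boldsymbol{\nu}}
\def\bfxi{\boldsymbol{\xi}}
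\def\bfom{\boldsymbol{\omega}}
\DeclareMathOperator{\sign}{sign}

\title{The boundary layer of one-bit Bernstein approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-bit neural networks of G\"unt\"urk and Li approximate a function on $[0,1]^d$ by a $\pm1$ combination of Bernstein polynomials of order $n$, with an error bound that degenerates on two whole faces of the cube. This paper determines how much of the boundary has to be given up. We show that any coefficients bounded by $\mu<1$ can be replaced by signs with error at most $C\exp(-\gamma\Lambda_n(\bfx))$ at every point $\bfx$, for an explicit function $\Lambda_n$ that has order $n^{m/(m+2)}$ inside each $m$-dimensional face. We also show that this exponent is optimal, up to a constant factor, near every point. The error then exceeds $\epsilon$ only on small hyperbolic crosses at the vertices. Finally, for every $C^1$ function $f$ with $|f|\leq1$ that equals $\pm1$ at the vertices, we prove that $n^{1/3}$ times the best uniform error tends to $(\kappa/2\pi)^{1/3}$, where $\kappa$ is the largest modulus of a partial derivative of $f$ at a vertex.
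\end{abstract}

\section{Introduction}

\subsection{Motivation}

This paper is about the following question: at which points of the cube, and how accurately, can a Bernstein expansion be imitated by one whose coefficients are all $\pm1$?

The question comes from the work of G\"unt\"urk and Li \cite{GL} on neural networks with only two admissible nonzero parameter values. They expand a smooth function in the Bernstein basis, replace the coefficients by signs, and implement the result as a network. The first and last steps are accurate on the entire cube, whereas the middle step loses its accuracy near the boundary. Since the implementation accepts arbitrary signs, any improvement of the middle step improves the networks at no cost in size.

There is also a classical reason to ask. A continuous function on $[0,1]$ is a uniform limit of integer polynomials exactly when its two endpoint values are integers, and Kantorovich's proof of this fact rounds a Bernstein expansion, see \cite{Ferguson}. One would like to know the corresponding statement, and the rate of convergence, when each coefficient carries a single bit.

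\subsection{One-bit Bernstein sums}

Let $\calI_n:=\{0,\dots,n\}^d$. For a real array $a=\{a_{\bfk}\}_{\bfk\in\calI_n}$ we write
$$
S_na(\bfx):=\sum_{\bfk\in\calI_n}a_{\bfk}\,p_{n,\bfk}(\bfx),
\qquad
p_{n,\bfk}(\bfx):=\prod_{j=1}^d\binom{n}{k_j}x_j^{k_j}(1-x_j)^{n-k_j}.
$$

\begin{definition}
A sign array is an element $\sigma\in\{\pm1\}^{\calI_n}$, and $S_n\sigma$ is a one-bit Bernstein sum. The function $S_n(a-\sigma)$ is the quantization error of $\sigma$ for the input $a$.
\end{definition}

At a vertex of the cube, $S_n\sigma$ equals one of its coefficients. So if $\|a\|_\infty\leq\mu<1$, then the quantization error is at least $1-\mu$ in modulus at all $2^d$ vertices.

\subsection{The challenge: quantization near the boundary}

G\"unt\"urk and Li run a $\Sigma\Delta$ quantizer of order $s$ along every line parallel to the $\ell$-th axis. For $\|a\|_\infty\leq\mu<1$ they obtain \cite[Theorem 3.5]{GL}
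\begin{equation}
\label{eq:GL}
|S_n(a-\sigma)(\bfx)|\lesssim_{s,\mu}\min\big(1,\,n^{-s/2}x_\ell^{-s}(1-x_\ell)^{-s}\big).
\end{equation}
The loss on the faces $x_\ell=0$ and $x_\ell=1$ is real for this method. A constant input gives all lines the same signs, and then $|S_n\sigma|=1$ on both faces. In \cite[Section 5.3]{GL} they ask whether the singular factor can be shared among the coordinates, in the form $\bfx^{-\bfs}(1-\bfx)^{-\bfs}$ with $|\bfs|=s$.

One can hope for much more, since the only evident obstruction is at the vertices. To confine the error there, a quantizer has to transport it along each face towards the faces of lower dimension. Its order has to vary with the position, because the redundancy of the basis does. It also has to use the redundancy in all directions at once, while remaining stable with one bit.

\subsection{Main contributions}

Write $x^*:=\min(x,1-x)$. The best possible accuracy is governed by the function
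$$
\Lambda_n(\bfx):=\max_{J\subseteq\{1,\dots,d\}}\Big(\prod_{j\in J}nx_j^*\Big)^{1/(|J|+2)},
$$
where the empty set contributes the value $1$. At a fixed point in the relative interior of an $m$-dimensional face, $\Lambda_n$ has order $n^{m/(m+2)}$. This is $n^{1/3}$ on the edges and $n^{d/(d+2)}$ inside the cube. Our first main theorem gives one sign array that works at all points simultaneously.

\begin{thmx}
\label{thm:upper}
For any $d\geq1$ and $\mu\in(0,1)$, there are $C,\gamma>0$ with the following property. For every $n\geq1$ and every array $a$ with $\|a\|_\infty\leq\mu$, there is a sign array $\sigma$ such that
$$
|S_n(a-\sigma)(\bfx)|\leq C\exp\big(-\gamma\Lambda_n(\bfx)\big)\quad\text{for all }\bfx\in[0,1]^d.
$$
\end{thmx}

Since $\Lambda_n(\bfx)\geq\max_j(nx_j^*)^{1/3}$, the right side is $O\big((1+\max_jnx_j^*)^{-s}\big)$ for every $s$. This implies \eqref{eq:GL}, and also the bound proposed in \cite{GL} for all $\bfs$ at once.

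Our second main theorem shows that $\Lambda_n$ cannot be improved anywhere. The error may vanish at individual points, so we consider the box
$$
Q(\bfx):=\Big\{\bfx'\in[0,1]^d\colon\ n|x_j'-x_j|\leq\max\Big(\Lambda_n(\bfx),\sqrt{nx_j^*\Lambda_n(\bfx)}\Big)\text{ for all }j\Big\},
$$
on which $\Lambda_n$ varies by a factor that depends only on $d$.

\begin{thmx}
\label{thm:lower}
For any $d\geq1$ and $\mu\in(0,1)$, there is a $C>0$ with the following property. Let $n\geq1$, and let the $a_{\bfk}$ be independent and uniform on $[-\mu,\mu]$. With probability at least $1/2$, for every sign array $\sigma$ and every $\bfx\in[0,1]^d$, the inequality
$$
|S_n(a-\sigma)(\bfx')|\geq\exp\big(-C\Lambda_n(\bfx)\big)
$$
holds for all $\bfx'$ in a subset of $Q(\bfx)$ of at least half its measure.
\end{thmx}

The sublevel sets of $\Lambda_n$ are
\begin{equation}
\label{eq:cross}
H_n(\lambda):=\{\Lambda_n\leq\lambda\}
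=\Big\{\bfx\in[0,1]^d\colon\ \prod_{j=1}^d\max\Big(1,\frac{nx_j^*}{\lambda}\Big)\leq\lambda^2\Big\}.
\end{equation}
These are hyperbolic crosses at the vertices, with arms of length $\lambda^3/n$ that taper to thickness $\lambda/n$. The two theorems identify them as the boundary layer at accuracy $e^{-\lambda}$.

\begin{corollary}
\label{cor:measure}
There is a $C=C(d,\mu)$ such that whenever $C\leq\lambda\leq n^{1/3}/C$,
$$
\sup_{\|a\|_\infty\leq\mu}\ \min_\sigma\ \big|\{\bfx\in[0,1]^d\colon|S_n(a-\sigma)(\bfx)|>e^{-\lambda}\}\big|
\ \asymp_{d,\mu}\ \frac{\lambda^{d+2}(\log\lambda)^{d-1}}{n^d}.
$$
\end{corollary}

For smooth targets we get the following.

\begin{corollary}
\label{cor:smooth}
Let $s,d\geq1$ be integers and let $f\in C^s([0,1]^d)$ with $\|f\|_\infty\leq\mu<1$. For all large $n$ there is a sign array $\sigma$ such that, for all $\bfx\in[0,1]^d$ and $1\leq p<\infty$,
\begin{align*}
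|f(\bfx)-S_n\sigma(\bfx)|&\lesssim_{s,d,\mu}\|f\|_{C^s}n^{-s/2}+\exp\big(-\gamma\Lambda_n(\bfx)\big),\\
\|f-S_n\sigma\|_p&\lesssim_{s,d,\mu}\|f\|_{C^s}n^{-s/2}+n^{-d/p},
\end{align*}
where $\gamma=\gamma(d,\mu)>0$. Conversely, every sign array satisfies $\|f-S_n\sigma\|_p\gtrsim_{d,\mu}n^{-d/p}$.
\end{corollary}

So the interior rate $n^{-s/2}$ of \cite{GL} holds uniformly, on faces and edges as well, except within distance $O(n^{-1}\log^3n)$ of the vertices. The same bounds hold for the quadratic and ReLU networks of \cite[Section 4]{GL}, which implement any one-bit Bernstein sum exactly and to any prescribed accuracy, respectively.

Our last main theorem concerns uniform approximation on the closed cube. This requires $|f|=1$ at the vertices, so the margin $1-\mu$ is no longer available. In this case we find the exact asymptotics for each individual function.

\begin{thmx}
\label{thm:uniform}
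Let $f\colon[0,1]^d\to[-1,1]$ be Lipschitz. Assume that at every vertex $\bfv$ we have $|f(\bfv)|=1$ and the one-sided derivatives $\partial_jf(\bfv)$ exist, and put $\kappa(f):=\max_{\bfv,j}|\partial_jf(\bfv)|$. Then
$$
\lim_{n\to\infty}\ n^{1/3}\min_\sigma\|f-S_n\sigma\|_\infty=\Big(\frac{\kappa(f)}{2\pi}\Big)^{1/3}.
$$
\end{thmx}

Neither the dimension nor additional smoothness affects this limit. It also follows that a continuous $f$ satisfies $\min_\sigma\|f-S_n\sigma\|_\infty\to0$ if and only if $|f|\leq1$ with equality at the vertices. Indeed, the Bernstein polynomials of such an $f$ converge to it and satisfy the assumptions of Theorem \ref{thm:uniform}.

\subsection{Why this exponent? Other contributions}

Here is a heuristic for $\Lambda_n$. At accuracy $e^{-\lambda}$, the function $S_na$ near $\bfx$ only sees those frequencies $\bfxi$ of $a$ with $|\xi_j|\lesssim\min(1,\sqrt{\lambda/(nx_j^*)})$. Each visible frequency has to be specified to about $\lambda$ bits, and each coefficient supplies one bit. This leads to the condition $\lambda\prod_j\min(1,\sqrt{\lambda/(nx_j^*)})\leq1$, which says that $\lambda\leq\Lambda_n(\bfx)$. Our quantizer reaches this limit by means of three devices.

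\begin{enumerate}[(a)]
\item Filters. Proposition \ref{prop:filter} predicts a bandlimited function from the lattice points of a half-space. If the half-space is suitably tilted, then the accuracy is exponential in the product of the oversampling ratios of all coordinates.
\item Ordering. A suitable tilt depends on the position in the cube. We let the set of quantized coefficients grow from the center as a convex polytope, and Lemma \ref{lem:label} shows that each facet occurs only at the scale for which its tilt was chosen.
\item Stability. Proposition \ref{prop:stable} asks each filter to be almost invariant under one lattice translation. This condition leaves enough room for several different filters to feed the same coefficient.
\end{enumerate}

\subsection{Additional related work}

The closest results are \eqref{eq:GL} and its univariate predecessor in \cite{GL1}. We are not aware of published improvements of their boundary behavior. Stable one-bit $\Sigma\Delta$ schemes of all orders are due to Daubechies and DeVore \cite{DD}. Exponential accuracy was obtained by G\"unt\"urk \cite{G03} and refined in \cite{DGK}. We take from these two papers the use of long feedback filters of bounded $\ell^1$ norm, and our appeal to Markov's inequality is dual to their quadratically spaced filters. A related situation in which the redundancy depends on the point is that of $\pm1$ power series \cite{G05}.

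In two dimensions, Lyu and Wang \cite{LW} give a mixed difference scheme with at least two bits, and Krahmer and Veselovska \cite{KV} average one-dimensional filters. Krahmer and Lupoli \cite{KL} order samples on the torus along a rank-one lattice, which is similar in spirit to our tilted half-spaces. Deriving a sampling inequality from Bernstein's inequality, and a reproducing formula from that by duality, goes back to Beurling \cite{Beurling}, see also \cite{JSW}. Counting sign patterns is the usual source of lower bounds in quantization, see \cite{G03,KW}, and Theorem \ref{thm:lower} is a localized form of that argument.

\subsection{Organization}

Section \ref{sec:local} collects local estimates for the Bernstein basis. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}, Theorem \ref{thm:lower} and the two corollaries in Section \ref{sec:lower}, and Theorem \ref{thm:uniform} in Section \ref{sec:uniform}. Section \ref{sec:final} discusses directional schemes and what remains open.

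\subsection{Basic notation}

Vectors are written in boldface, $\log$ is the natural logarithm, and $|\cdot|$ also denotes cardinality or Lebesgue measure. We write $A\lesssim_bB$ if $A\leq CB$ with $C$ depending only on $b$, and $A\asymp_bB$ if this holds in both directions. In Sections \ref{sec:local}--\ref{sec:lower}, constants without a subscript depend only on $d$. We set $p_{n,\bfk}:=0$ for $\bfk\in\Z^d\setminus\calI_n$ and $\sign(0):=1$. For an index $0\leq k\leq n$, we put $k^*:=\min(k,n-k)$.

\section{Local estimates}
\label{sec:local}

In this section we fix the local length scales that are used in both the upper and the lower bound.

\subsection{Background on Bernstein polynomials}

Let $x\in[0,1]$ and $u:=\sqrt{nx^*}$. The numbers $p_{n,k}(x)$ form a binomial distribution whose variance lies between $u^2/2$ and $u^2$. Bernstein's tail inequality gives, for all $r>0$,
\begin{equation}
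\label{eq:tail}
\sum_{|k-nx|>r(u+r)}p_{n,k}(x)\leq2e^{-r^2/2}.
\end{equation}
Since $|1-x+xe^{-i\xi}|^2=1-4x(1-x)\sin^2(\xi/2)$, we also have
\begin{equation}
\label{eq:fourier}
\Big|\sum_kp_{n,k}(x)e^{-ik\xi}\Big|\leq\exp(-u^2\xi^2/\pi^2)\quad\text{for }|\xi|\leq\pi.
\end{equation}
Stirling's formula, and the bound of relative entropy by the $\chi^2$ divergence, show that for $0<x<1$ and $0\leq k\leq n$,
\begin{equation}
\label{eq:peak}
p_{n,k}(k/n)\asymp(1+k^*)^{-1/2},
\qquad
\exp\Big(-\frac{(k-nx)^2}{nx(1-x)}\Big)\leq\frac{p_{n,k}(x)}{p_{n,k}(k/n)}\leq1.
\end{equation}
Finally, $|x+\zeta|\leq x+\operatorname{Re}\zeta+\min(2|\zeta|,|\zeta|^2/(2x))$ for complex $\zeta$. Adding the same inequality for $1-x$ and $-\zeta$, we get
\begin{equation}
\label{eq:complex}
\sum_k|p_{n,k}(x+\zeta)|=\big(|x+\zeta|+|1-x-\zeta|\big)^n\leq\exp\Big(\min\Big(4n|\zeta|,\frac{n^2|\zeta|^2}{u^2}\Big)\Big),
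\end{equation}
where the second entry of the minimum is omitted if $u=0$.

\subsection{The local scales}

For $\bfx\in[0,1]^d$, define
$$
u_j(\bfx):=\sqrt{nx_j^*},\qquad\rho(\bfx):=\sqrt{\Lambda_n(\bfx)},\qquad w_j(\bfx):=\max\big(u_j(\bfx),\rho(\bfx)\big).
$$
When the argument is an index $\bfk\in\calI_n$, we mean the value at $\bfk/n$. The function
$$
\psi_{\bfx}(r):=r^{-2}\prod_{j=1}^d\max(1,u_j/r)
$$
is continuous, and $\psi_{\bfx}(tr)\leq t^{-2}\psi_{\bfx}(r)$ for $t\geq1$. By the definition of $\Lambda_n$, we have $\rho\leq r$ if and only if $\psi_{\bfx}(r)\leq1$. This proves \eqref{eq:cross} and shows that $\psi_{\bfx}(\rho)=1$. Hence
\begin{equation}
\label{eq:product}
w_1\cdots w_d=\rho^{d+2},\qquad1\leq\rho\leq w_j\leq\min(\rho^3,\sqrt n).
\end{equation}
For $A\geq1$, let
$$
Q_A(\bfx):=\{\bfx'\in[0,1]^d\colon n|x_j'-x_j|\leq A\rho(\bfx)w_j(\bfx)\text{ for all }j\}.
$$
Thus $Q(\bfx)=Q_1(\bfx)$, and by \eqref{eq:product} its $j$-th side has length at least $\rho w_j/(2n)$.

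\begin{lemma}
\label{lem:slow}
If $\bfx'\in Q_A(\bfx)$, then $\rho(\bfx')\asymp_{A,d}\rho(\bfx)$ and $w_j(\bfx')\asymp_{A,d}w_j(\bfx)$ for all $j$.
\end{lemma}

\begin{proof}
Use primes for the quantities at $\bfx'$. We have $|u_j'-u_j|(u_j'+u_j)\leq A\rho w_j$. If $|u_j'-u_j|\geq\rho$, then $u_j'+u_j\geq w_j$. So in all cases $|u_j'-u_j|\leq A\rho$, and $\max(u_j',\rho)$ is within a factor $1+A$ of $w_j$. Therefore $\psi_{\bfx'}(\rho)$ is within a factor $(1+A)^d$ of $1$, and $\rho'$ is within a factor $(1+A)^{d/2}$ of $\rho$. The claim for $w_j'$ follows.
\end{proof}

\section{Quantization error: the upper bound}
\label{sec:upper}

Our quantizer visits the indices one at a time. It rounds the current coefficient and distributes the rounding error over unvisited coefficients according to a filter. We construct the filters, then the order of the visits, and then prove stability.

\subsection{Prediction from a half-space}

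\begin{proposition}
\label{prop:filter}
For any $D\geq1$ and $\delta\in(0,1)$, there is a $\tau>0$ such that the following holds. Let $\Gamma\subset\R^D$ be a lattice, $\bfnu$ a unit vector, and $L\geq1$ an integer. Assume that every point of $\R^D$ is within distance $\tau$ of $\Gamma$ in the norm
$$
\|\bfy\|_*:=\|\bfy\|_2+L|\bfnu\cdot\bfy|.
$$
Let $\Gamma_0:=\{\bfy\in\Gamma\colon\bfnu\cdot\bfy<0,\ \|\bfy\|_\infty\leq3L\}$. Then there are $\bfy_0\in\Gamma_0$ and $h\colon\Gamma\to\R$ supported in $\Gamma_0$ such that
$$
\|h\|_1\leq2,\qquad\|h-h(\cdot-\bfy_0)\|_1\leq\delta,\qquad
\sup_{\|\bfxi\|_\infty\leq1}\Big|1-\sum_{\bfy}h(\bfy)e^{i\bfxi\cdot\bfy}\Big|\leq e^{-L}.
$$
\end{proposition}

\begin{proof}
Let $\calB_t$ be the space of bounded continuous real functions on $\R^D$ with spectrum in $[-t,t]^D$. Put $\Omega:=\{\bfy\colon\bfnu\cdot\bfy\leq0\}$ and $\Gamma_-:=\{\bfy\in\Gamma\colon\bfnu\cdot\bfy<0\}$. For $F\in\calB_2$, let
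$$
M(F):=\max\Big(\sup_\Omega|F|,\ e^{-L}\|F\|_\infty\Big),\qquad
N(F):=\max\Big(\sup_{\Gamma_-}|F|,\ e^{-L}\|F\|_\infty\Big).
$$
We first claim that there is a $C_D\geq1$ such that
\begin{equation}
\label{eq:lip}
|F(\bfy)-F(\bfy')|\leq C_DM(F)\|\bfy-\bfy'\|_*\quad\text{for }\bfy,\bfy'\in\Omega.
\end{equation}
On any line, $F$ has exponential type at most $b:=2\sqrt D$. A line through $\bfy\in\Omega$ orthogonal to $\bfnu$ stays in $\Omega$, so Bernstein's inequality bounds the derivative along it by $bM(F)$. For the normal direction, let $\phi(t):=F(\bfy-t\bfnu)$. Then $|\phi|\leq M(F)$ on $[0,\infty)$, and $\|\phi^{(m)}\|_\infty\leq b^me^LM(F)$ for all $m$. For $m:=\lceil e^2bL\rceil$ we have $(bL)^me^L/m!\leq1$. So the Taylor polynomial of $\phi$ at $0$ of degree $m-1$ is bounded by $2M(F)$ on $[0,L]$. Markov's inequality gives $|\phi'(0)|\leq4m^2M(F)/L\lesssim_DLM(F)$, and \eqref{eq:lip} follows.

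Let $K:=\lceil4/\delta\rceil$ and $\theta:=\delta/8$, and choose $\tau:=\theta/(10C_DK)$. If $\bfy\in\Omega$, then a lattice point within $\tau$ of $\bfy-2\tau\bfnu/L$ belongs to $\Gamma_-$ and is within $5\tau$ of $\bfy$. Hence \eqref{eq:lip} gives $M(F)\leq N(F)+5C_D\tau M(F)$, and so $M(F)\leq2N(F)$. Taking $\bfy=0$ gives a point $\bfy_0\in\Gamma_-$ with $\|\bfy_0\|_*\leq5\tau$. For $1\leq i\leq K$, we then have $i\bfy_0\in\Gamma_0$ and
\begin{equation}
\label{eq:step}
|F(0)-F(i\bfy_0)|\leq\theta N(F)\quad\text{for all }F\in\calB_2.
\end{equation}

Next we localize. The function $W(\bfy):=\prod_j\big(\frac{\sin(y_j/L)}{y_j/L}\big)^L$ belongs to $\calB_1$. It satisfies $|W|\leq W(0)=1$, and $|W(\bfy)|\leq e^{-L}$ if $\|\bfy\|_\infty\geq3L$. For $F\in\calB_1$, we therefore have
$$
N(FW)\leq N_0(F):=\max\Big(\max_{\Gamma_0}|F|,\ e^{-L}\|F\|_\infty\Big).
$$
Applying \eqref{eq:step} to $FW$ and to $W$ gives $|F(0)-F(i\bfy_0)|\leq2\theta N_0(F)$. Thus the functional
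$$
T(F):=F(0)-\frac1K\sum_{i=1}^KF(i\bfy_0)
$$
satisfies $|T(F)|\leq2\theta N_0(F)$ on $\calB_1$. Embed $\calB_1$ in $\ell^\infty(\Gamma_0)\oplus_\infty\calB_1$ by $F\mapsto(F|_{\Gamma_0},e^{-L}F)$, and extend $T$ by the Hahn--Banach theorem. This gives a $g\colon\Gamma_0\to\R$ with $\|g\|_1\leq2\theta$ and
$$
\Big|T(F)-\sum_{\bfy\in\Gamma_0}g(\bfy)F(\bfy)\Big|\leq2\theta e^{-L}\|F\|_\infty\quad\text{for all }F\in\calB_1.
$$
Let $h$ be the sum of $g$ and the uniform probability distribution on $\{\bfy_0,\dots,K\bfy_0\}$. Then $\|h\|_1\leq2$ and $\|h-h(\cdot-\bfy_0)\|_1\leq2/K+4\theta\leq\delta$. The last conclusion follows by taking $F(\bfy)=\cos(\bfxi\cdot\bfy+t)$ with arbitrary $t\in\R$.
\end{proof}

\subsection{Ordering the coefficients}

For $\bfx\in[0,1]^d$, let $c_j(\bfx)$ be the power of two in $(w_j(\bfx)/\sqrt2,\sqrt2\,w_j(\bfx)]$. Let $\calC$ be the finite set of all vectors $\bfc(\bfx)$. For $\bfc\in\calC$, put
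$$
r_{\bfc}:=(c_1\cdots c_d)^{1/(d+2)}.
$$
By \eqref{eq:product}, we have $c_j\geq1$ and $r_{\bfc}\leq2c_j$ for all $j$.

We attach a slope $\bfom=\bfom(\bfc)$ to each $\bfc\in\calC$. Fix a $j_0$ for which $c_{j_0}$ is largest. For $j\neq j_0$, let $q_j$ be the least power of the $j$-th prime with $q_j\geq8c_j/r_{\bfc}$. The $q_j$ are pairwise coprime, and $q_j\asymp c_j/r_{\bfc}$. Of two consecutive integers, one is coprime to $q_j$. So there is an integer $t_j$ coprime to $q_j$ with $|t_j-q_jc_{j_0}/c_j|\leq1$. We set
$$
\omega_{j_0}:=\frac1{c_{j_0}},\qquad\omega_j:=\frac{t_j}{q_jc_{j_0}}\quad\text{for }j\neq j_0.
$$
Then for every $j$,
\begin{equation}
\label{eq:slope}
\Big|\omega_j-\frac1{c_j}\Big|\leq\frac{r_{\bfc}}{8c_j^2}\leq\frac1{4c_j}.
\end{equation}

\begin{definition}
A label is a pair $\alpha=(\bfc,\bfv)$ with $\bfc\in\calC$ and $\bfv\in\{0,1\}^d$. For $\bfk\in\calI_n$, let
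$$
\Phi_\alpha(\bfk):=\sum_{j=1}^d\big(\omega_j(\bfc)\,|k_j-nv_j|+c_j\big),\qquad\Phi(\bfk):=\min_\alpha\Phi_\alpha(\bfk).
$$
We fix a minimizer $\alpha(\bfk)$ and call it the label of $\bfk$. The indices are visited in order of decreasing $\Phi$, with ties broken arbitrarily.
\end{definition}

Each $\Phi_\alpha$ is affine on $\calI_n$. Call $\bfm\in\Z^d$ a descent for $\alpha$ if $\sum_j(1-2v_j)\omega_jm_j<0$. If $\bfm$ is a descent for $\alpha=\alpha(\bfk)$ and $\bfk+\bfm\in\calI_n$, then
\begin{equation}
\label{eq:later}
\Phi(\bfk+\bfm)\leq\Phi_\alpha(\bfk+\bfm)<\Phi_\alpha(\bfk)=\Phi(\bfk).
\end{equation}
So $\bfk+\bfm$ is visited after $\bfk$, whatever its own label is. The next lemma says that the label of an index reflects its local scales.

\begin{lemma}
\label{lem:label}
If $\alpha(\bfk)=(\bfc,\bfv)$, then $r_{\bfc}\asymp\rho(\bfk)$ and $c_j\asymp w_j(\bfk)$ for all $j$.
\end{lemma}

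\begin{proof}
Write $u_j,w_j,\rho$ for the values at $\bfk$. Since the slopes are positive, $|k_j-nv_j|=u_j^2$. Let $\phi_j(t):=u_j^2/t+t$, and let $\phi_j^{\min}$ be its minimum over $t\in\{1,2,4,\dots\}$. If $u_j\geq1$, then this minimum is attained at the power of two in $(u_j/\sqrt2,\sqrt2u_j]$ and is at most $3u_j$.

We compare $\bfc$ with $\bfc':=\bfc(\bfk/n)$. We always have $\phi_j(c_j')\leq3w_j$, and $\phi_j(c_j')=\phi_j^{\min}$ if $w_j=u_j$. Hence $\phi_j(c_j')\leq\phi_j^{\min}+3\rho$, and \eqref{eq:slope} gives
$$
\Phi(\bfk)\leq\Phi_{(\bfc',\bfv)}(\bfk)\leq\sum_j\phi_j^{\min}+4d\rho.
$$
Put $E_j:=\phi_j(c_j)-\phi_j^{\min}\geq0$ and $P_j:=r_{\bfc}u_j^2/(8c_j^2)$. Using \eqref{eq:slope} for $\bfc$, we obtain $\sum_j(E_j-P_j)\leq4d\rho$. If $u_j\leq6c_j$, then $P_j\leq5r_{\bfc}$. If $u_j>6c_j$, then
$$
E_j\geq\frac{u_j^2}{c_j}-3u_j\geq\frac{u_j^2}{2c_j}\geq\max(2P_j,u_j).
$$
It follows that $\sum_jE_j\lesssim\rho+r_{\bfc}$. Since $c_j\leq\phi_j(c_j)\leq3w_j+E_j$ and $u_j\leq6c_j+E_j$, we get
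$$
c_j\lesssim w_j(1+r_{\bfc}/\rho)\quad\text{and}\quad w_j\lesssim c_j(1+\rho/r_{\bfc}).
$$
Multiply over $j$ and use \eqref{eq:product}. Both $t=r_{\bfc}/\rho$ and $t=\rho/r_{\bfc}$ then satisfy $t^{d+2}\lesssim(1+t)^d$. So $r_{\bfc}\asymp\rho$, and hence $c_j\asymp w_j$.
\end{proof}

Let $\bfl\in\calI_n$ have label $(\bfc,\bfv)$. We say that $\bfl$ reaches $\bfk\in\calI_n$ if $|k_j-\ell_j|\leq3r_{\bfc}c_j$ for all $j$. In that case, Lemmas \ref{lem:slow} and \ref{lem:label} give $c_j\asymp w_j(\bfk)$ and $r_{\bfc}\asymp\rho(\bfk)$. Since the $c_j$ are powers of two, there are constants $C_0,C_1\geq1$, depending only on $d$, with the following properties.
\begin{enumerate}
\item[($R_1$)] The indices that reach a given $\bfk$ carry at most $C_0$ different labels.
\item[($R_2$)] If an index with label $(\bfc,\bfv)$ reaches some $\bfk\in nQ_2(\bfx)$, then $c_j/w_j(\bfx)$ and $r_{\bfc}/\rho(\bfx)$ lie in $[1/C_1,C_1]$.
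\end{enumerate}
Define $J_{\bfc}:=\{j\colon c_j>C_1^2r_{\bfc}\}$. These are the coordinates in which the filter will act. In the situation of ($R_2$), each $j\in J_{\bfc}$ has $w_j(\bfx)>\rho(\bfx)$, and so
\begin{equation}
\label{eq:active}
u_j(\bfx)=w_j(\bfx)\geq c_j/C_1\quad\text{for }j\in J_{\bfc}.
\end{equation}

\begin{lemma}
\label{lem:filters}
For any $\delta\in(0,1)$, there are $\eta\in(0,1)$ and $r_0\geq1$, depending only on $d$ and $\delta$, such that the following holds. For each label $\alpha=(\bfc,\bfv)$, there are a descent $\bfm^\alpha$ and a filter $h^\alpha\colon\Z^d\to\R$, supported on descents $\bfm$ with $|m_j|\leq3r_{\bfc}c_j$ for all $j$, such that
$$
\|h^\alpha\|_1\leq2\quad\text{and}\quad\|h^\alpha-h^\alpha(\cdot-\bfm^\alpha)\|_1\leq\delta.
$$
Moreover, if $r_{\bfc}\geq r_0$ and $|\xi_j|\leq\eta r_{\bfc}/c_j$ for all $j\in J_{\bfc}$, then
\begin{equation}
\label{eq:stop}
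\Big|1-\sum_{\bfm}h^\alpha_{\bfm}e^{i\bfxi\cdot\bfm}\Big|\leq\exp(-\eta r_{\bfc}^2/2).
\end{equation}
\end{lemma}

\begin{proof}
By reflection we may assume $\bfv=0$. Write $r:=r_{\bfc}$ and $J:=J_{\bfc}$. Since $\prod_{j=1}^d(c_j/r)=r^2$, we have
\begin{equation}
\label{eq:budget}
\prod_{j\in J}(c_j/r)\geq C_1^{-2d}r^2.
\end{equation}
The number $\eta$ is chosen below, and we take $r_0:=\max(2C_1^d,\eta^{-1/2})$. If $r<r_0$, let $h^\alpha=0$ and let $\bfm^\alpha$ be any descent. Otherwise $J$ is nonempty, so that $j_0\in J$, and $L:=\lfloor\eta r^2\rfloor\geq\eta r^2/2$ is a positive integer.

We work in $\R^J$. Let $J':=J\setminus\{j_0\}$ and $q:=\prod_{j\in J'}q_j$. When each $m_j$ runs through $q_j$ consecutive integers, the sum $\sum_{j\in J'}t_jm_j/q_j$ runs through all of $q^{-1}\Z/\Z$, by the Chinese remainder theorem. So for every $\bfz\in\R^J$, after choosing $m_{j_0}$ last, we find an $\bfm\in\Z^J$ with
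$$
|m_j-z_j|\leq q_j\ \text{ for }j\in J',\qquad\Big|\sum_{j\in J}\omega_j(m_j-z_j)\Big|\leq\frac1{qc_{j_0}}.
$$
These inequalities also give $|m_{j_0}-z_{j_0}|\leq1+\sum_{j\in J'}t_j\lesssim c_{j_0}/r$.

Now rescale by the map $\bfz\mapsto(\eta rz_j/c_j)_{j\in J}$. Let $\Gamma$ be the image of $\Z^J$ and let $\bfy$ be the image of $\bfm-\bfz$. Let $\bfnu$ be the normalization of the vector $(\omega_jc_j/(\eta r))_{j\in J}$, whose length is at least $1/(\eta r)$. By \eqref{eq:budget},
$$
\|\bfy\|_2\lesssim\eta,\qquad L|\bfnu\cdot\bfy|\leq\frac{L\eta r}{qc_{j_0}}\lesssim\frac{L\eta}{r^2}\leq\eta^2.
$$
So if $\eta$ is small in terms of $d$ and $\delta$, then Proposition \ref{prop:filter} applies to $\Gamma$, $\bfnu$ and $L$. Undoing the rescaling, and regarding $\Z^J$ as a subset of $\Z^d$, we obtain $h^\alpha$ and $\bfm^\alpha$. On the support of $h^\alpha$ we have $|m_j|\leq3Lc_j/(\eta r)\leq3rc_j$.
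\end{proof}

\subsection{The quantizer and its stability}

Let $\|a\|_\infty\leq\mu$, and take the filters of Lemma \ref{lem:filters} with $\delta:=(1-\mu)/C_0$. The quantizer maintains an array $e$ on $\Z^d$, which is initially zero. Let $e^\alpha$ be equal to $e$ on the indices with label $\alpha$ and to zero elsewhere, and define the states
$$
s^\alpha_{\bfk}:=\sum_{i\geq0}e^\alpha_{\bfk-i\bfm^\alpha},\qquad\bfk\in\Z^d.
$$
On visiting $\bfk\in\calI_n$, we use the current $e$ to compute $y_{\bfk}$ and $\sigma_{\bfk}$, and then update $e_{\bfk}$:
\begin{equation}
\label{eq:rule}
y_{\bfk}:=a_{\bfk}+\sum_\alpha(h^\alpha*e^\alpha)_{\bfk},\qquad
\sigma_{\bfk}:=\sign\big(y_{\bfk}+s^{\alpha(\bfk)}_{\bfk}\big),\qquad
e_{\bfk}:=y_{\bfk}-\sigma_{\bfk}.
\end{equation}

\begin{proposition}
\label{prop:stable}
The final array $e$ satisfies $\|e\|_\infty\leq2$, and
\begin{equation}
\label{eq:shaping}
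S_n(a-\sigma)=\sum_{\bfl\in\calI_n}e_{\bfl}R_{\bfl},\quad\text{where}\quad
R_{\bfl}:=p_{n,\bfl}-\sum_{\bfm}h^{\alpha(\bfl)}_{\bfm}p_{n,\bfl+\bfm}.
\end{equation}
\end{proposition}

\begin{proof}
We show by induction that $\|s^\alpha\|_\infty\leq1$ for all $\alpha$ at all times. Assume this just before the visit to $\bfk$. Since $e^\alpha=s^\alpha-s^\alpha(\cdot-\bfm^\alpha)$, we have
$$
\|h^\alpha*e^\alpha\|_\infty=\big\|\big(h^\alpha-h^\alpha(\cdot-\bfm^\alpha)\big)*s^\alpha\big\|_\infty\leq\delta.
$$
By ($R_1$), at most $C_0$ terms of the sum in \eqref{eq:rule} are nonzero. Hence $|y_{\bfk}|\leq1$ and $|e_{\bfk}|\leq2$. The update changes only the state with $\alpha=\alpha(\bfk)$, and only at the points $\bfk+i\bfm^\alpha$ with $i\geq0$. By \eqref{eq:later}, none of those with $i\geq1$ has been visited. So the new value at all of these points is $t-\sign(t)$, where $t=y_{\bfk}+s^\alpha_{\bfk}\in[-2,2]$ is formed with the old state. This value lies in $[-1,1]$, which completes the induction.

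By \eqref{eq:later} again, every $\bfl$ with $h^{\alpha(\bfl)}_{\bfk-\bfl}\neq0$ is visited before $\bfk$. So the final array satisfies $a_{\bfk}-\sigma_{\bfk}=e_{\bfk}-\sum_{\bfl}h^{\alpha(\bfl)}_{\bfk-\bfl}e_{\bfl}$ for all $\bfk\in\calI_n$. Multiplying by $p_{n,\bfk}$ and summing gives \eqref{eq:shaping}, because $p_{n,\bfk}=0$ outside $\calI_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix $\bfx$ and write $\rho=\rho(\bfx)$. The error is always at most $2$, so we may assume that $\rho\geq C_1r_0$. Call $\bfl\in\calI_n$ near if it reaches an index in $nQ_2(\bfx)$, and far otherwise. By ($R_1$) and \eqref{eq:tail},
$$
\sum_{\bfl\text{ far}}|R_{\bfl}(\bfx)|\leq(1+2C_0)\sum_{\bfk\notin nQ_2(\bfx)}p_{n,\bfk}(\bfx)\lesssim e^{-\rho^2/2}.
$$
By ($R_2$), a near index satisfies $|\ell_j-nx_j|\lesssim\rho w_j$ for all $j$. So by \eqref{eq:product} there are $O(\rho^{2d+2})$ of them. Let $\bfl$ be near, with label $\alpha=(\bfc,\bfv)$. Then $r_{\bfc}\geq\rho/C_1\geq r_0$. Fourier inversion and \eqref{eq:fourier} give
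$$
|R_{\bfl}(\bfx)|\leq\sup_{\bfxi\in[-\pi,\pi]^d}\Big|1-\sum_{\bfm}h^\alpha_{\bfm}e^{i\bfxi\cdot\bfm}\Big|\,\exp\Big(-\frac1{\pi^2}\sum_ju_j(\bfx)^2\xi_j^2\Big).
$$
If $|\xi_j|\leq\eta r_{\bfc}/c_j$ for all $j\in J_{\bfc}$, then the first factor is bounded by \eqref{eq:stop}. Otherwise the first factor is at most $3$, and by \eqref{eq:active} the second is at most $\exp(-\eta^2r_{\bfc}^2/(\pi C_1)^2)$. Hence $|R_{\bfl}(\bfx)|\leq3e^{-2\gamma\rho^2}$ for some $\gamma=\gamma(d,\mu)\in(0,1/2)$. By Proposition \ref{prop:stable},
$$
|S_n(a-\sigma)(\bfx)|\lesssim e^{-\rho^2/2}+\rho^{2d+2}e^{-2\gamma\rho^2}\lesssim_{d,\mu}e^{-\gamma\rho^2}.
$$
Since $\rho^2=\Lambda_n(\bfx)$, the theorem follows.
\end{proof}

\section{Quantization error: the lower bound}
\label{sec:lower}

We first show that, near each point, a random input carries more information than the nearby signs can match. This makes the error large somewhere. Analyticity then makes it large on most of the box.

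\subsection{A determinant estimate}

\begin{lemma}
\label{lem:det}
Let $x\leq1/2$ and $u:=\sqrt{nx}$. Assume that $1\leq r\leq u\leq r^3$, and let $N:=\lfloor r^2\rfloor$. There are distinct indices $k_0,\dots,k_{N-1}\in\{0,\dots,n\}$ and points $z_0,\dots,z_{N-1}\in(0,x]$ with $n(x-z_i)\leq2ru$, such that
$$
\big|\det\big(p_{n,k_l}(z_i)\big)_{i,l}\big|\geq e^{-CN^2},
$$
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $g:=\lfloor u/r\rfloor\geq u/(2r)$ and $k_l:=\lfloor u^2\rfloor-gl$. These indices are nonnegative, because $g(N-1)\leq ur-1\leq u^2-1$. Define $z_i$ by
$$
\frac{z_i}{1-z_i}=\frac{x}{1-x}\,e^{-i/(gN)}.
$$
Then $xe^{-1/g}\leq z_i\leq x$. So $n(x-z_i)\leq2ru$ and $nz_i(1-z_i)\geq u^2/(2e)$. Since $|k_l-nz_i|\leq4ru$ and $k_l\leq r^6$, it follows from \eqref{eq:peak} that $e^{-C'N}\leq p_{n,k_l}(z_i)\leq1$ with $C'$ absolute. We also have the factorization
$$
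p_{n,k_l}(z_i)=\frac{p_{n,k_0}(z_i)}{p_{n,k_0}(z_0)}\cdot e^{il/N}\cdot p_{n,k_l}(z_0),
$$
in which $i$ and $l$ are the row and column indices. The outer factors contribute at least $e^{-2C'N^2}$ to the determinant. The middle one gives the Vandermonde determinant
$$
\prod_{0\leq i<j<N}\big(e^{j/N}-e^{i/N}\big)\geq\prod_{j<N}\frac{j!}{N^j}\geq e^{-N^2}.
$$
This proves the lemma with $C=2C'+1$.
\end{proof}

\subsection{Counting the nearby signs}

\begin{proposition}
\label{prop:sup}
There is an $A=A(d,\mu)\geq1$ such that the random array of Theorem \ref{thm:lower} has the following property with probability at least $1/2$. For every sign array $\sigma$ and every $\bfx\in[0,1]^d$,
$$
\max_{Q_A(\bfx)}|S_n(a-\sigma)|\geq e^{-A\rho(\bfx)^2}.
$$
\end{proposition}

\begin{proof}
Every $Q_1(\bfx)$ contains a point of $n^{-1}\calI_n$. By Lemma \ref{lem:slow}, it is therefore enough to treat $\bfx\in n^{-1}\calI_n$ and then enlarge $A$. Fix such an $\bfx$, and assume by reflection that all $x_j\leq1/2$. We will choose $T\geq2$ and then $K\geq1$, both depending only on $d$ and $\mu$. Let
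$$
r:=K\rho,\qquad J:=\{j\colon u_j>r\},\qquad N:=\lfloor r^2\rfloor,\qquad D:=N^{|J|}.
$$
Apply Lemma \ref{lem:det} in each coordinate $j\in J$, which is allowed because $u_j\leq\rho^3\leq r^3$. In every other coordinate, take the single point $0$ and the single index $0$. Forming products gives a set $Z\subset Q_{2K^2}(\bfx)$ of $D$ points and a set of $D$ indices. The matrix of values $p_{n,\bfk}(\bfz)$ on these sets is a Kronecker product, so its determinant is at least $e^{-CdND}$ in modulus. By conditioning on the remaining entries of $a$, we see that the random vector $V:=(S_na(\bfz))_{\bfz\in Z}$ has a density bounded by $(2\mu)^{-D}e^{CdND}$.

Let $I$ be the set of $\bfk\in\calI_n$ with $k_j=0$ for $j\notin J$ and $|k_j-nx_j|\leq3T^2ru_j$ for $j\in J$. By \eqref{eq:tail} with $Tr$ in place of $r$,
$$
\sum_{\bfk\notin I}p_{n,\bfk}(\bfz)\leq2de^{-Tr^2}\quad\text{for }\bfz\in Z.
$$
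Since $\prod_{j\in J}(u_j/r)\leq\prod_{j=1}^d(w_j/\rho)=\rho^2$, we also have
$$
|I|\leq(7T^2)^dr^{2|J|}\rho^2\leq2^{d+1}(7T^2)^dK^{-2}ND\leq ND,
$$
once $K$ is large in terms of $T$ and $d$.

Suppose that some $\sigma$ satisfies $|S_n(a-\sigma)|\leq e^{-Tr^2}$ on $Z$. Then $V$ lies in one of $2^{|I|}$ fixed cubes of side $2(2d+1)e^{-Tr^2}$, one for each choice of the signs on $I$. The probability of this is at most
$$
2^{ND}\Big(\frac{2d+1}{\mu}\Big)^De^{-TND+CdND}\leq e^{-N},
$$
if $T$ is large in terms of $d$ and $\mu$. Finally, $N\geq K^2\Lambda_n(\bfx)/2$. So the sum of these probabilities over all $\bfx\in n^{-1}\calI_n$ is at most
$$
2^d\sum_{\bfk\in\{0,1,2,\dots\}^d}\exp\Big(-\frac{K^2}2\max(1,\|\bfk\|_\infty)^{1/3}\Big),
$$
which is at most $1/2$ for large $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We use Cartan's estimate in the following form \cite[Chapter I, Theorem 11]{Levin}. Let $G$ be analytic on $|z-z_0|\leq2eR$, with $|G|\leq M$ there and $G(z_0)\neq0$, and let $0<\theta<1$. Then for all $z$ with $|z-z_0|\leq R$, outside a family of discs whose radii sum to at most $4\theta R$,
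\begin{equation}
\label{eq:cartan}
\log\frac{|G(z)|}{|G(z_0)|}\geq-\Big(2+\log\frac{3e}{2\theta}\Big)\log\frac{M}{|G(z_0)|}.
\end{equation}

\begin{proof}
Let $a$ have the property in Proposition \ref{prop:sup}. Fix $\sigma$ and $\bfx$, and consider the polynomial
$$
G(\bfy):=S_n(a-\sigma)\Big(x_1+\frac{\rho w_1}ny_1,\ \dots,\ x_d+\frac{\rho w_d}ny_d\Big).
$$
There is a $\bfy^0\in[-A,A]^d$ with $|G(\bfy^0)|\geq e^{-A\rho^2}$. On the polydisc $\max_j|y_j|\leq12A$, we have $\log|G|\lesssim_{A,d}\rho^2$. This follows from \eqref{eq:complex}, using the first entry of the minimum if $w_j=\rho$ and the second if $w_j=u_j$.

Apply \eqref{eq:cartan} with $R=2A$ to the first variable, with center $y_1^0$. It gives
$$
\log|G(y_1,y_2^0,\dots,y_d^0)|\geq-C(A,d,\theta)\rho^2
$$
for all $y_1\in[-1,1]$ outside a set of measure $16\theta A$. For each remaining $y_1$, do the same in the second variable, and continue in this way. By Fubini's theorem, $\log|G|\geq-C'(A,d,\theta)\rho^2$ on $[-1,1]^d$, outside a set of measure at most $2^{d+3}d\theta A$. In these variables, $Q(\bfx)$ is a subset of $[-1,1]^d$ of measure at least $2^{-d}$. A small enough $\theta=\theta(A,d)$ completes the proof.
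\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:measure}]
For $T\geq1$, let $V_d(T)$ be the measure of $\{\bfy\in[0,\infty)^d\colon\prod_j\max(1,y_j)\leq T\}$. From $V_1(T)=T$ and $V_d(T)=V_{d-1}(T)+\int_1^TV_{d-1}(T/y)\,dy$, we get $V_d(T)\asymp T(1+\log T)^{d-1}$. So for $2\leq t\leq(n/2)^{1/3}$,
$$
|H_n(t)|=(2t/n)^dV_d(t^2)\asymp n^{-d}t^{d+2}(\log t)^{d-1}.
$$
Let $E$ be the set on which the error exceeds $e^{-\lambda}$. For the signs of Theorem \ref{thm:upper} and large $\lambda$, we have $E\subseteq H_n(2\lambda/\gamma)$. This gives the upper bound.

For the lower bound, take $a$ and $C$ from Theorem \ref{thm:lower}, let $\sigma$ be arbitrary, and put $H:=H_n(\lambda/(2C))$. Then $E$ contains half of $Q(\bfx)$ for every $\bfx\in H$, and so
$$
\frac{|H|}2\leq\int_H\frac{|E\cap Q(\bfx)|}{|Q(\bfx)|}\,d\bfx\leq\int_E\int_{\{\bfx\colon\bfx'\in Q(\bfx)\}}\frac{d\bfx}{|Q(\bfx)|}\,d\bfx'\lesssim|E|.
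$$
The last step uses Lemma \ref{lem:slow}: if $\bfx'\in Q(\bfx)$, then $\bfx\in Q_A(\bfx')$ for some $A=A(d)$, and $|Q(\bfx)|\asymp|Q_A(\bfx')|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
By \cite[Theorem 2.6]{GL}, for all large $n$ there is an array $a$ with $\|a\|_\infty\leq(1+\mu)/2$ and $\|f-S_na\|_\infty\lesssim_{s,d}\|f\|_{C^s}n^{-s/2}$. Theorem \ref{thm:upper} then gives the pointwise bound. Integrating it and using $\Lambda_n(\bfx)\geq\max_j(nx_j^*)^{1/3}$ gives the $L^p$ bound. For the converse, let $\theta:=(1-\mu)/(4d)$. On $[0,\theta/n]^d$ we have $p_{n,\boldsymbol0}\geq1-d\theta$. There, $|S_n\sigma|\geq1-2d\theta$ and $|f-S_n\sigma|\geq(1-\mu)/2$.
\end{proof}

\section{Uniform error}
\label{sec:uniform}

In this section we work with $g:=(1+f)/2$ and with coefficients $q_{\bfk}:=(1+\sigma_{\bfk})/2\in\{0,1\}$, which halves all errors and derivatives. Constants in the $O$ notation may depend on $g$. We will use that the Bernstein polynomial $\sum_{\bfk}g(\bfk/n)p_{n,\bfk}$ of a Lipschitz function is uniformly within $O(n^{-1/2})$ of $g$, see \cite[Proposition 2.2]{GL}.

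\subsection{The first nonzero coefficient}

The lower bound comes from a conflict on one edge. If the first nonzero coefficient comes late, then the sum falls behind $g$. If it comes early, then its basis function alone overshoots $g$.

\begin{lemma}
\label{lem:edgelower}
Let $g\colon[0,1]\to\R$ satisfy $g(0)=0$ and $g'(0)=\beta>0$. Then
$$
\liminf_{n\to\infty}\ n^{1/3}\min_{q\in\{0,1\}^{n+1}}\|g-S_nq\|_\infty\geq\Big(\frac\beta{8\pi}\Big)^{1/3}.
$$
\end{lemma}

\begin{proof}
Suppose that $\|g-S_nq\|_\infty\leq\theta n^{-1/3}$ along a subsequence, where $\theta>0$. Fix $r>r'>\theta/\beta$. At $x=r'n^{-1/3}$ we have $S_nq(x)\geq(\beta r'-\theta-o(1))n^{-1/3}$. By \eqref{eq:tail}, the indices above $rn^{2/3}$ contribute $o(n^{-1/3})$ to this value. So $q_k=1$ for some $k\leq rn^{2/3}$, and
$$
p_{n,k}(k/n)\leq S_nq(k/n)\leq(\beta r+\theta+o(1))n^{-1/3}.
$$
By \eqref{eq:peak} this forces $k\to\infty$, and then Stirling's formula gives $p_{n,k}(k/n)\sim(2\pi k)^{-1/2}$. Hence $(2\pi r)^{-1/2}\leq\beta r+\theta$. Letting $r$ decrease to $\theta/\beta$ gives $\theta^3\geq\beta/(8\pi)$.
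\end{proof}

\subsection{An optimal rule on an edge}

To attain this constant, we distort the input before applying first order $\Sigma\Delta$. For $D>0$, let
$$
\Theta_D(y):=\sum_{m\in\Z}e^{-(y-m/D)^2/2}.
$$
By Poisson summation, $\Theta_D$ has positive Fourier coefficients, so $\Theta_D\leq\Theta_D(0)$. For $0\leq y\leq1/D$, replacing each distance $|y-m/D|$ by its largest value on that interval shows that $\Theta_D\geq\Theta_D(0)-1$. As $D$ runs through $(0,\infty)$, the value $\Theta_D(0)$ increases continuously and strictly from $1$ to $\infty$. So we can define a continuous function $D(\lambda)$ on $[0,\infty)$ by
$$
D(\lambda):=0\ \text{ for }\lambda\leq\tfrac12,\qquad\Theta_{D(\lambda)}(0)=\lambda+\tfrac12\ \text{ for }\lambda>\tfrac12.
$$
With the convention $\Theta_0:=0$, and since $\Theta_D$ has mean $\sqrt{2\pi}D$, we have
\begin{equation}
\label{eq:theta}
|\sqrt{2\pi}\,D(\lambda)-\lambda|\leq\|\Theta_{D(\lambda)}-\lambda\|_\infty\leq\min(\lambda,\tfrac12).
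\end{equation}

\begin{proposition}
\label{prop:edge}
Let $g\colon[0,1]\to[0,1]$ be Lipschitz with $g(0),g(1)\in\{0,1\}$. Assume that $g'(0)$ and $g'(1)$ exist and have modulus at most $\beta$, where $\beta>0$. There are a $c>0$ and, for all large $n$, sequences $q\in\{0,1\}^{n+1}$ such that $q_k=g(0)$ and $q_{n-k}=g(1)$ for $k\leq cn^{2/3}$, and
$$
\limsup_{n\to\infty}\ n^{1/3}\|g-S_nq\|_\infty\leq\Big(\frac\beta{8\pi}\Big)^{1/3}.
$$
\end{proposition}

\begin{proof}
Let $R$ be a large constant, chosen below. Put $b_k:=g(k/n)$ if $k^*>Rn^{2/3}$. If $g(0)=0$, put $b_0:=0$ and
$$
b_k:=\frac{D(\lambda_k)}{\sqrt k},\qquad\lambda_k:=\sqrt{2\pi k}\,g(k/n),\qquad\text{for }1\leq k\leq Rn^{2/3}.
$$
If $g(0)=1$, define $1-b_k$ from $1-g$ in this way. Treat the other endpoint by reflection. Since $\lambda_k=O(k^{3/2}/n)$, we have $b_k=g(0)$ and $b_{n-k}=g(1)$ for $k\leq cn^{2/3}$, with some $c>0$, and $b_k\in[0,1]$ for large $n$. By \eqref{eq:theta},
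\begin{equation}
\label{eq:bias}
|b_k-g(k/n)|\leq(8\pi k^*)^{-1/2}\ \text{ for }0<k<n,\qquad\max_k|b_k-g(k/n)|=O(n^{-1/3}).
\end{equation}

Let $q_k:=\lfloor b_0+\dots+b_k\rfloor-\lfloor b_0+\dots+b_{k-1}\rfloor\in\{0,1\}$. Then
\begin{equation}
\label{eq:intervals}
\Big|\sum_{k\in I}(b_k-q_k)\Big|<1\quad\text{for every interval }I.
\end{equation}
In particular, $q_k=b_k$ whenever $b_k\in\{0,1\}$. A nonnegative unimodal sequence $\phi$ has intervals as its superlevel sets, so \eqref{eq:intervals} also gives
\begin{equation}
\label{eq:unimodal}
\Big|\sum_k(b_k-q_k)\phi_k\Big|\leq\max_k\phi_k.
\end{equation}

Let $x_n$ be a point where $|g-S_nq|$ is largest, and pass to a subsequence that realizes the upper limit. From now on we only use \eqref{eq:intervals}, which is preserved by reflection and by exchanging $0$ and $1$. So after passing to a further subsequence, we may assume that $x_n\leq1/2$, that $g(0)=0$, and that $n^{1/3}x_n\to r\in[0,\infty]$. Write $t:=nx_n$. We consider three cases.

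If $r=0$, then $g(x_n)=o(n^{-1/3})$. The same holds for $S_nq(x_n)$ by \eqref{eq:tail}, because $q_k=0$ for $k\leq cn^{2/3}$.

If $r\geq R/2$, note that $\max_kp_{n,k}(x_n)\leq Ct^{-1/2}$ by \eqref{eq:fourier}, and that the indices with $k^*<t/2$ have total weight $o(n^{-1})$. So \eqref{eq:bias} and \eqref{eq:unimodal} bound the error by $C't^{-1/2}+O(n^{-1/2})$, with $C'$ absolute. We fix $R$ so that $C'(R/2)^{-1/2}\leq(\beta/(8\pi))^{1/3}$.

Suppose finally that $0<r<R/2$. We may assume that $\sqrt{2\pi t}\,g(x_n)\to\lambda$, and then $\lambda\leq\beta r\sqrt{2\pi r}$. Write $k=t+y\sqrt t$. Uniformly for bounded $y$, the Lipschitz condition and the local limit theorem give
$$
\lambda_k\to\lambda,\qquad\sqrt t\,b_k\to D(\lambda),\qquad\sqrt{2\pi t}\,p_{n,k}(x_n)-e^{-y^2/2}\to0.
$$
The indices with $|y|>Y$ contribute $O(Y^{-2})+o(1)$ to $\sqrt t\,S_nq(x_n)$. To see this, apply \eqref{eq:unimodal} to each of the two tails of $p_{n,\cdot}(x_n)$. Then use Chebyshev's inequality and $b_k=O(t^{-1/2})$ for $k\leq2t$, and use \eqref{eq:tail} for $k>2t$.

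Now consider the set of those $y$ in a fixed bounded interval for which $q_k=1$. If $\lambda<1/2$, it is eventually empty. If $\lambda=1/2$, then by \eqref{eq:intervals} it eventually has at most one point. If $\lambda>1/2$, then by \eqref{eq:intervals} the sum of $b_k$ between two consecutive ones is $1+o(1)$, so along a subsequence the set converges locally to a translate of $D(\lambda)^{-1}\Z$. Accordingly, every limit point of $\sqrt{2\pi t}\,S_nq(x_n)$ is $0$, or lies in $[0,1]$, or is a value of $\Theta_{D(\lambda)}$. In each case it is within $\min(\lambda,1/2)$ of $\lambda$, by \eqref{eq:theta}. Therefore
$$
\limsup\ n^{1/3}|g(x_n)-S_nq(x_n)|\leq\min\Big(\beta r,\frac1{\sqrt{8\pi r}}\Big)\leq(\beta r)^{1/3}(8\pi r)^{-1/3}=\Big(\frac\beta{8\pi}\Big)^{1/3}.
$$
This completes the last case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

\begin{proof}
The restriction of $S_nq$ to an edge is a univariate Bernstein sum with coefficients in $\{0,1\}$. If $\kappa(f)>0$, apply Lemma \ref{lem:edgelower} with $\beta=\kappa(f)/2$ on an edge where $\kappa(f)$ is attained, after reflecting and exchanging $0$ and $1$ if necessary. Since $2(\beta/(8\pi))^{1/3}=(\kappa(f)/(2\pi))^{1/3}$, this proves the lower bound.

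For the upper bound, fix $\beta>\kappa(f)/2$ and put $\epsilon_n:=(\beta/(8\pi n))^{1/3}$. It is enough to find $q$ such that the terms
$$
\Delta_{\bfk}(\bfx):=\big(g(\bfk/n)-q_{\bfk}\big)p_{n,\bfk}(\bfx)
$$
have a sum of modulus at most $(1+o(1))\epsilon_n$, uniformly in $\bfx$. Define
$$
T_j:=\{\bfk\in\calI_n\colon k_i^*\leq\sqrt n\text{ for all }i\neq j\},\qquad T:=T_1\cup\dots\cup T_d.
$$

\underline{Indices in $T$}. The set $T_j$ is a union of lines in direction $j$, each of which is close to one edge. On each line, use the sequence that Proposition \ref{prop:edge} gives for the restriction of $g$ to that edge. Two different sets $T_j$ meet only in the corner set $T_0:=\{\bfk\colon\max_ik_i^*\leq\sqrt n\}$. There all the sequences equal the value of $g$ at the nearby vertex, so the definition is consistent for large $n$. Since $g$ is Lipschitz, summing along each line first gives
\begin{equation}
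\label{eq:tube}
\Big|\sum_{\bfk\in T_j}\Delta_{\bfk}(\bfx)\Big|\leq(1+o(1))\,\epsilon_n\sum_{\bfk\in T_j}p_{n,\bfk}(\bfx).
\end{equation}
If $\max_inx_i^*>2\sqrt n$, then $T_0$ has total weight $o(n^{-1})$ by \eqref{eq:tail}. Summing \eqref{eq:tube} over $j$ then bounds the sum over $T$ by $(1+o(1))\epsilon_n$. If $\max_inx_i^*\leq2\sqrt n$, then all but $o(n^{-1})$ of the weight lies on indices with $\max_ik_i^*\leq4\sqrt n$. Such indices in $T$ satisfy $|g(\bfk/n)-q_{\bfk}|=O(n^{-1/2})$, so the sum over $T$ is $O(n^{-1/2})$.

\underline{Indices outside $T$}. Choose these $q_{\bfk}\in\{0,1\}$ independently with mean $g(\bfk/n)$. Let $m_1\geq m_2$ be the two largest of $k_1^*,\dots,k_d^*$, so that $m_2>\sqrt n$. By \eqref{eq:peak}, we have $p_{n,\bfk}(\bfx)=O((m_1m_2)^{-1/2})=O(n^{-1/2})$. Since $g(1-g)$ is Lipschitz and vanishes at the vertices, $q_{\bfk}$ has variance $O(m_1/n)$. Hence
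$$
\sum_{\bfk\notin T}\operatorname{Var}\Delta_{\bfk}(\bfx)\leq\max_{\bfk\notin T}\ p_{n,\bfk}(\bfx)\operatorname{Var}q_{\bfk}=O(n^{-3/4}).
$$
By Bernstein's tail inequality, for each $\bfx$ the sum over $\bfk\notin T$ exceeds $n^{-7/20}$ in modulus with probability at most $2\exp(-c'n^{1/20})$, where $c'>0$ depends only on $g$. So some outcome obeys this bound at all points of a grid of spacing $n^{-2}$. The partial derivatives of the sum are bounded by $2n$, so it is $O(n^{-7/20})=o(\epsilon_n)$ on the whole cube.

Adding the two parts and letting $\beta$ decrease to $\kappa(f)/2$ proves the upper bound.
\end{proof}

\section{Final remarks}
\label{sec:final}

\subsection{The cost of directional schemes}

Suppose that a quantizer applies one deterministic rule to every line in direction $\ell$. If $a_{\bfk}$ depends only on $k_\ell$, then its error depends only on $x_\ell$. By Theorem \ref{thm:lower} with $d=1$, the worst-case error on any fixed interior subcube is then at least $\exp(-Cn^{1/3})$ for large $n$, even if the order of the scheme grows with $n$. Theorem \ref{thm:upper} gives $\exp(-\gamma'n^{d/(d+2)})$ on the same subcube. So for $d\geq2$, directional schemes are suboptimal in the interior as well as at the boundary.

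\subsection{Beyond the worst case?}

Theorem \ref{thm:lower} concerns the quantization of arbitrary bounded coefficients. We do not claim that the boundary layer has the same size for one fixed smooth target, for which we only prove the $L^p$ lower bound of Corollary \ref{cor:smooth}. Even for a constant target, we do not know whether the exponent $\Lambda_n$ can be improved. We have also not determined the best constant in front of $\Lambda_n$ or its behavior as $\mu\to1$. Finally, our filters come from a duality argument, and explicit ones would be needed for numerical use.

\begin{thebibliography}{99}

\bibitem{Beurling} A. Beurling. Local harmonic analysis with some applications to differential operators. In \emph{Some Recent Advances in the Basic Sciences, Vol.~1}. Yeshiva University, 1966.

\bibitem{DD} I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.} 158 (2003), 679--710.

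\bibitem{DGK} P. Deift, C. S. G\"unt\"urk, and F. Krahmer. An optimal family of exponentially accurate one-bit sigma-delta quantization schemes. \emph{Comm. Pure Appl. Math.} 64 (2011), 883--919.

\bibitem{Ferguson} L. B. O. Ferguson. \emph{Approximation by Polynomials with Integral Coefficients}. American Mathematical Society, 1980.

\bibitem{G03} C. S. G\"unt\"urk. One-bit sigma-delta quantization with exponential accuracy. \emph{Comm. Pure Appl. Math.} 56 (2003), 1608--1630.

\bibitem{G05} C. S. G\"unt\"urk. Approximation by power series with $\pm1$ coefficients. \emph{Int. Math. Res. Not.} (2005), 1601--1610.

\bibitem{GL} C. S. G\"unt\"urk and W. Li. Approximation of functions with one-bit neural networks. arXiv:2112.09181.

\bibitem{GL1} C. S. G\"unt\"urk and W. Li. Approximation with one-bit polynomials in Bernstein form. \emph{Constr. Approx.} 57 (2023). arXiv:2112.09183.

\bibitem{JSW} K. Jetter, J. St\"ockler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68 (1999), 733--747.

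\bibitem{KL} F. Krahmer and A. Lupoli. Towards digital halftoning on closed manifolds: an error diffusion scheme for the 2D torus based on sigma-delta quantization along the rank-one lattice. arXiv:2609.17276.

\bibitem{KV} F. Krahmer and A. Veselovska. Enhanced digital halftoning via weighted sigma-delta modulation. \emph{SIAM J. Imaging Sci.} 16 (2023).

\bibitem{KW} F. Krahmer and R. Ward. Lower bounds for the error decay incurred by coarse quantization schemes. \emph{Appl. Comput. Harmon. Anal.} 32 (2012), 131--138.

\bibitem{Levin} B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. Revised edition, American Mathematical Society, 1980.

\bibitem{LW} H. Lyu and R. Wang. Sigma Delta quantization for images. arXiv:2005.08487.

\end{thebibliography}

\end{document}
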